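# Linear Programs and Circuits for Answer Sets with Weight Constraints: Tight Exponents for Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pichler, Rümmele, Szeider, and Woltran gave a dynamic programming algorithm for answer-set programs with cardinality constraints. Its running time depends on the treewidth $w$ and the largest constraint bound $k$ as $2^{O(w)}w!\,k^{4w}$. We determine how far this expression can be lowered for linear programs, DNNF circuits, and $(\min,+)$-circuits that represent the answer sets. If no constraint occurs both as a head and in a body, the worst-case size is $(wk^4)^w$, so neither $w!$ nor the exponent $4w$ can be substantially improved. For unrestricted programs it is $(w^2k^4)^w$, which exceeds the published bound. Both statements hold for $k\ge4$ and large $w$, up to a factor $1\pm\varepsilon$ in the exponent and a factor linear in the program size. The lower bounds need no complexity assumption. They concern these representations, and not arbitrary algorithms.

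## 1 Introduction

Cardinality and weight constraints allow answer-set programs to speak about quantities, budgets, and resources [17]. Pichler et al. [18] studied such programs under two parameters: the treewidth $w$ of the incidence graph, and the constraint-width $k$, which is the largest bound in a constraint. They proved that consistency is W[1]-hard for $w$ alone. For cardinality constraints they presented an algorithm with running time
$$O(2^{6w}\,w!\,k^{4w}\cdot\|\Pi\|).$$
The factor $w!$ comes from a derivation order on each bag of the tree decomposition. Each constraint in a bag also carries two counters, which gives about $k^{2w}$ combinations. A branch node pairs the entries of two tables and squares this number. The authors regard the estimate as crude and expect better data structures to lower it.

In this paper we settle how far it can be lowered when all answer sets have to be accounted for. This is the situation when atoms carry costs or probabilities, the direction proposed at the end of [18]. The transitions of a table-based algorithm then form a circuit, and the circuit yields a linear program for the convex hull of the answer sets. A lower bound for linear programs therefore applies whatever tables and whatever decomposition are used.

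**Main results of the paper.** Call a program *separated* if no constraint is both the head of a rule and a member of a body. We put $\tau=1$ for separated programs and $\tau=2$ for unrestricted programs.

- For every $\varepsilon>0$, all sufficiently large $w$, and all $k\ge4$, we construct a program with cardinality constraints of size $k\,(w\log k)^{O(1)}$ such that every linear program for its answer sets has at least $(w^\tau k^4)^{(1-\varepsilon)w}$ inequalities (Theorem 8). For $\tau=1$ this matches the bound of [18] in both parameters simultaneously.

- Up to a factor of two, the same lower bound holds for DNNF circuits, $(\min,+)$-circuits, and monotone arithmetic circuits (Theorem 9). In terms of program size it reads $\|\Pi\|^{(4-\varepsilon)w}$ for every sufficiently large fixed $w$.

- Linear programs, DNNF circuits, and $(\min,+)$-circuits of size $2^{O(w)}w^{\tau w}k^{4w+4}\|\Pi\|$ always exist, even for binary weights (Theorem 3). For pathwidth $w$ the exponent of $k$ drops to $2w+2$. Hence the squaring at branch nodes is unavoidable in these models.

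- The difference between $\tau=1$ and $\tau=2$ exposes a gap in the algorithm of [18], which rejects some consistent programs that are not separated (Example 1). Our upper bound closes the gap at the price of a second factor $w!$. Our lower bound shows that, in the above models, this price has to be paid.

**Structure of the paper.** Section 2 fixes the notation, and Section 3 proves the upper bound. In Section 4 we isolate the difficulty of a branch node in a polytope of small dimension and bound its extension complexity. Section 5 realizes this polytope by a program of small treewidth. Consequences for circuits follow in Section 6. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Background

We write $[n]=\{1,\dots,n\}$. Numbered statements of [18] refer to its arXiv version.

**Weight constraint programs.** A *program with weight constraints* (PWC) $\Pi=(A,\mathcal C,\mathcal R)$ consists of atoms, constraints, and rules. A constraint $c$ is a set of literals with positive integer weights, together with integer bounds $0\le l(c)\le u(c)$. The upper bound may be missing. A rule $\rho$ has a head $H(\rho)\in\mathcal C$ and a body $B(\rho)\subseteq\mathcal C$. If all weights are 1, then $\Pi$ is a *program with cardinality constraints* (PCC), and we omit the weights. The size of $\Pi$, with numbers in binary, is $\|\Pi\|$.

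For $J\subseteq M\subseteq A$, let $W(c,J,M)$ be the total weight of the literals $a$ of $c$ with $a\in J$ and the literals $\neg a$ of $c$ with $a\notin M$. Put $W(c,M)=W(c,M,M)$. The set $M$ *satisfies* $c$ if $l(c)\le W(c,M)\le u(c)$. It is a *model* of $\Pi$ if it satisfies the head of every rule whose body constraints it all satisfies.

**Stable model semantics.** We use the semantics of [17, 18] in its fixpoint form. Given $M$, let $J_0=\emptyset$. Let $J_{t+1}$ consist of the atoms of $M$ that occur positively in the head of some rule $\rho$ with
$$W(c,M)\le u(c)\quad\text{and}\quad W(c,J_t,M)\ge l(c)\qquad\text{for all }c\in B(\rho).$$
These sets increase to the least model of the reduct. A model $M$ is an *answer set* if $M=\bigcup_tJ_t$. The *stage* $\operatorname{st}(a)$ of $a\in M$ is the least $t$ with $a\in J_t$. A rule that first puts $a$ into this sequence is said to *derive* $a$.

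**Treewidth and constraint-width.** The *incidence graph* of $\Pi$ has vertex set $A\cup\mathcal C\cup\mathcal R$. It joins each constraint to its atoms and to the rules in which it occurs. A *tree decomposition* assigns bags of vertices to the nodes of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* of $\Pi$ is the least width for its incidence graph. For *pathwidth*, the tree must be a path. The *constraint-width* is the largest bound that occurs in $\Pi$.

A decomposition of width $w$ can be normalized so that it has $O(w\|\Pi\|)$ nodes and empty bags at the root and the leaves [10]. Each inner node then introduces one vertex, removes one vertex, or is a branch node with two children having the same bag.

**Example 1.** Let $c_1=(\{a_1\},1,1)$ and $c_2=(\{a_2\},1,1)$, and take the rules $c_1\leftarrow{}$ and $c_2\leftarrow c_1$. This program is not separated. Its only answer set is $\{a_1,a_2\}$.

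A partial solution in the sense of [18, Definition 6] gives each constraint one position in a linear order. At the root, condition 5 of that definition places $c_1$ before $a_1$, since $c_1$ derives $a_1$. The second rule is needed for $a_2$, so conditions 4, 6, and 8 place $a_1$ before $c_1$. Thus no partial solution exists, and [18, Proposition 7] needs a restriction such as separatedness.

**Linear programs and circuits.** The *answer-set polytope* $P(\Pi)\subseteq\mathbb R^A$ is the convex hull of the characteristic vectors of the answer sets. The *extension complexity* $\operatorname{xc}(P)$ of a polytope is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Auxiliary variables and equations are free. Affine maps and intersections with hyperplanes do not increase $\operatorname{xc}$.

All circuits have fan-in two, and their size is their number of nodes.

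- A *DNNF* is an $\{\wedge,\vee\}$-circuit over literals and constants in which the two inputs of each $\wedge$-gate have disjoint variables [2]. It represents $\Pi$ if its models are the answer sets.
- A *$(\min,+)$-circuit* for $\Pi$ has as inputs the constant 0 and one cost per atom. For all nonnegative real costs it outputs the least total cost of an answer set.
- An *additive circuit* has inputs $\{0\}$ and $\{e_a\}$, where $e_a$ is a unit vector of $\mathbb R^A$. Its gates form unions and Minkowski sums, so it *produces* a finite set of vectors [8].

The following lemma is essentially due to Martin, Rardin, and Campbell [16].

**Lemma 2.** *If an additive circuit of size $N$ produces $X$, then $\operatorname{xc}(\operatorname{conv}X)\le2N$.*

*Proof.* Take a nonnegative variable for each wire. Let $y(v)$ be the sum of the variables on the wires leaving node $v$, with $y(v)=1$ for the output. At a union gate $v$, require that the two entering variables add up to $y(v)$. At a sum gate, require that both equal $y(v)$. Map a solution to $\sum_v y(v)x_v$, where $v$ ranges over the inputs and $x_v$ is the vector of $v$.

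Every vector of $X$ is an image: count how often each wire is used in producing it. Conversely, given a solution, assign to each gate $v$ a point $x_v$ in the convex hull of its set. At a sum gate, add the two entering points. At a union gate, average them according to the wire variables, choosing arbitrarily if $y(v)=0$. Then $y(v)x_v$ is the sum of the entering points weighted by their wire variables. Adding these identities over all gates shows that the image is the point assigned to the output. ∎

## 3 Upper Bound

**Theorem 3.** *Let $\Pi$ be a consistent PWC of treewidth at most $w$ and constraint-width at most $k$, where $w,k\ge1$. Let $\tau=1$ if $\Pi$ is separated and $\tau=2$ otherwise. Then $\operatorname{xc}(P(\Pi))$ and the least sizes of a DNNF and of a $(\min,+)$-circuit for $\Pi$ are at most*
$$2^{O(w)}\,w^{\tau w}\,k^{4w+4}\cdot\|\Pi\|.$$
*If the pathwidth is at most $w$, then $k^{4w+4}$ can be replaced by $k^{2w+2}$.*

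We follow the approach of [18], which rests on a characterization by Liu [14], but we allow a constraint two positions in the order. Every atom and every rule is an *event*. A constraint $c$ has an event $c^{\rm h}$ if it is a head, and an event $c^{\rm b}$ if it occurs in a body. Thus each vertex has at most $\tau$ events.

A *derivation* of $M$ is a list of distinct events whose atoms are exactly those of $M$, such that:

- (D1) each listed atom $a$ is preceded by some $c^{\rm h}$ such that $a$ occurs positively in $c$;
- (D2) each listed $c^{\rm h}$ is preceded by a rule with head $c$;
- (D3) each listed rule $\rho$ is preceded by $c^{\rm b}$ for every $c\in B(\rho)$;
- (D4) each listed $c^{\rm b}$ satisfies $W(c,M)\le u(c)$ and $W(c,J,M)\ge l(c)$, where $J$ is the set of atoms preceding $c^{\rm b}$.

**Lemma 4.** *A model is an answer set if and only if it has a derivation.*

*Proof.* Given a derivation, induction along the list shows that each of its atoms lies in some $J_t$.

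Conversely, build the list in rounds $t=0,1,\dots$, skipping events that are already listed. First append the events $c^{\rm b}$ with $W(c,M)\le u(c)$ and $W(c,J_t,M)\ge l(c)$. Then append the rules whose body events are all listed, then their head events, and finally the atoms of $J_{t+1}$. ∎

*Proof of Theorem 3.* A *certificate* is a derivation of a set $M$ together with a truth value for each constraint, such that:

- (C1) a constraint is marked true exactly if $M$ satisfies it;
- (C2) every rule has a true head or a false body constraint.

By Lemma 4, the answer sets are the sets with a certificate. Condition (D3) can be checked edge by edge. Each other condition concerns one vertex and its incident edges. Only the order between events of adjacent vertices matters.

Take a normalized decomposition. Each edge is *handled* at the node where the first of its endpoints is removed. Its other endpoint is then still in the bag. A *partial certificate* at a node chooses listed events, their order, and truth values for the vertices occurring in the subtree. It must satisfy (D3) on the handled edges and all other conditions at the removed vertices. Its *record* has three parts:

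1. The *frame* is the restriction of these choices to the bag.
2. For the bag vertices, *flags* say whether a handled edge already witnesses (D1), (D2), or (C2).
3. For each bag constraint, two *counters* hold the contributions of the handled edges to $W(c,M)$ and to the quantity $W(c,J,M)$ in (D4). Both are truncated at $k+1$. The second is zero if $c^{\rm b}$ is not listed.

Records are propagated as follows. A leaf has the empty record. An introduction node extends the frame in all possible ways and sets the new flags and counters to zero. A removal node updates flags and counters along the edges handled there, checks (D3) on these edges, and checks the conditions at the removed vertex. A branch node combines two records with the same frame by taking the disjunction of the flags and the truncated sum of the counters.

Restricting a partial certificate to the children gives records related by such a transition. Conversely, partial certificates of the children can be extended or glued along every transition. Indeed, two linear orders that agree on their common elements have a common extension, and the two subtrees of a branch node handle disjoint sets of edges.

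Create one disjunction for each record that occurs, with one argument for each transition leading to it. At a leaf this argument is the constant true. At a branch node it is the conjunction of the two child gates. At a node that removes an atom, it is the conjunction of the child gate with the corresponding literal. Otherwise it is the child gate itself. By induction, each gate represents the assignments to the removed atoms that come from partial certificates with its record. Every atom is removed once, so the root gate is a DNNF for $\Pi$.

Read positive literals as unit vectors, and read negative literals and the constant as zero. This gives an additive circuit that produces exactly the answer sets, and hence a $(\min,+)$-circuit. Lemma 2 gives the linear program.

A node has at most $2^{O(w)}(\tau(w+1))!=2^{O(w)}w^{\tau w}$ frames. Each frame has at most $2^{O(w)}(k+2)^{2w+2}$ records. Only branch nodes consider pairs of records, and these pairs share their frame. Both bounds follow. ∎

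## 4 A Polytope for Branch Nodes

At a branch node three parts of the program meet. Each knows one of three vectors with sum zero. The program has to be far smaller than its tables, so each part can display only a little information about its vector. We show that displaying all pairs of blocks already defeats every linear program.

Fix an integer $r\ge5$ and a prime $p$. Put $g=r^2$, $G=\mathbb F_p^g$, and
$$\Omega=\{(x^1,x^2,x^3)\in G^3: x^1+x^2+x^3=0\}.$$
Let $D\ge2$. For $\mathbf x=(x_1,\dots,x_D)\in\Omega^D$, the 0/1 vector $\varphi(\mathbf x)$ has a coordinate $(i,j,j',a,a')$ for all $i\in[3]$, $1\le j<j'\le D$, and $a,a'\in G$. This coordinate is 1 exactly if $x_j^i=a$ and $x_{j'}^i=a'$. No coordinate combines two different values of $i$. Let
$$P_D=\operatorname{conv}\{\varphi(\mathbf x):\mathbf x\in\Omega^D\}.$$
For fixed $r$ and $p$, this polytope has dimension $O(D^2)$ and $p^{2gD}$ vertices.

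**Theorem 5.** $\operatorname{xc}(P_D)\ge p^{2(g-4r)D}$.

A *test* is a triple $\ell=(S,T,Z)$. Here $S,T:G\to\mathbb F_p^r$ are linear maps, applied to elements of $\Omega$ componentwise, and $Z$ is a coset of $\{x\in\Omega:Sx=Tx=0\}$. Let $\mathcal L$ be the set of tests.

For $x\in\Omega$ and any $x_0\in Z$, the *$S$-alarm* is the vector in $\{0,1\}^3$ that marks the nonzero components of $S(x-x_0)$. The *$T$-alarm* is defined likewise. Neither depends on the choice of $x_0$. We use two properties:

- The $i$-th entry of an alarm depends only on $x^i$.
- A nonzero alarm has at least two ones, because the three components sum to zero.

The *key entry* of the $S$-alarm is its first entry, and that of the $T$-alarm is its second. The pair $(x,\ell)$ is *passing* if both alarms vanish, that is, if $x\in Z$. It is *breaking* if exactly one alarm is nonzero and the key entry of this alarm is 1.

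Define a distribution $\mu$ on passing pairs by choosing $x,S,T$ uniformly and independently and taking the coset $Z$ that contains $x$. Given $\ell$, the point $x$ is uniform in $Z$. We also write $\mu$ for the two marginals. Put $\theta=p^{8r-2g-2}$.

**Lemma 6.** *Suppose that $X\times L\subseteq\Omega\times\mathcal L$ contains no breaking pair. Let $X'$ and $L'$ be the sets of points and of tests that occur in its passing pairs. Then*
$$\mu(X\times L)\le\theta\,\bigl(\mu(X')+\mu(L')\bigr).$$

*Proof.* Call a passing pair $(x,(S,T,Z))\in X\times L$ *light* if $|X\cap Z|\le p^{4r-2}$, and *heavy* otherwise. We always have $|Z|\ge p^{2(g-2r)}$. Conditioning on the test therefore shows that the light pairs have measure at most $\theta\mu(L')$.

For a heavy pair, consider
$$V_1=\{y^1-x^1:y\in X,\ Ty=Tx\},\qquad V_2=\{y^2-x^2:y\in X,\ Sy=Sx\}.$$
No point of $X$ forms a breaking pair with this test. Hence $S$ vanishes on $V_1$, and $T$ vanishes on $V_2$. The map $y\mapsto(y^1-x^1,y^2-x^2)$ embeds $X\cap Z$ into $V_1\times V_2$. So one of the two sets has more than $p^{2r-1}$ elements and spans a space of dimension at least $2r$.

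The set $V_1$ depends only on $x$ and $T$. If its span has dimension at least $2r$, then a uniform $S$ vanishes on it with probability at most $p^{-2r^2}=p^{-2g}$. The same holds for $V_2$ with $S$ and $T$ exchanged. Conditioning on $x$, we find that the heavy pairs have measure at most $2p^{-2g}\mu(X')\le\theta\mu(X')$. ∎

A rectangle $X\times L\subseteq\Omega^n\times\mathcal L^n$ is *clean* if none of its pairs is breaking in one position and passing in all others. The next proof adapts an induction of Kaibel and Weltge [9]; see also Fawzi and Parrilo [4].

**Lemma 7.** *Every clean rectangle has $\mu^n$-measure at most $(2\theta)^n$.*

*Proof.* The case $n=0$ is trivial. Let $X\times L$ be clean, and draw $\pi=(\mathbf x,\boldsymbol\ell)$ from $\mu^{n-1}$. The rectangle
$$\{x:(\mathbf x,x)\in X\}\times\{\ell:(\boldsymbol\ell,\ell)\in L\}$$
contains no breaking pair. Let $X'_\pi$ and $L'_\pi$ be its sets from Lemma 6. Then
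$$\mu^n(X\times L)\le\theta\,\bigl(\mathbb E\,\mu(X'_\pi)+\mathbb E\,\mu(L'_\pi)\bigr).$$
Fix $x\in\Omega$. We have $x\in X'_\pi$ exactly if $\pi$ lies in
$$\{\mathbf x:(\mathbf x,x)\in X\}\times\{\boldsymbol\ell:(\boldsymbol\ell,\ell)\in L\text{ for some }\ell\text{ with }(x,\ell)\text{ passing}\}.$$
This rectangle is clean, since each of its pairs extends by a passing position to a pair of $X\times L$. By induction, $\Pr[x\in X'_\pi]\le(2\theta)^{n-1}$. Averaging over $x$ gives $\mathbb E\,\mu(X'_\pi)\le(2\theta)^{n-1}$. The same argument, with points and tests exchanged, bounds $\mathbb E\,\mu(L'_\pi)$. ∎

*Proof of Theorem 5.* For $\mathbf x\in\Omega^D$ and $\boldsymbol\ell\in\mathcal L^D$, let $\alpha_1,\dots,\alpha_{2D}$ be the alarms of the $D$ positions. Put
$$\psi_{\boldsymbol\ell}(\mathbf x)=1-\sum_h\operatorname{key}(\alpha_h)+\sum_{h<h'}\langle\alpha_h,\alpha_{h'}\rangle .$$
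After expanding the inner products, each term depends on at most two of $x^i_1,\dots,x^i_D$, for a single $i$. Thus $\psi_{\boldsymbol\ell}$ is an affine function of $\varphi(\mathbf x)$.

Any two nonzero alarms have a common one. So if $n$ alarms are nonzero, then
$$\psi_{\boldsymbol\ell}(\mathbf x)\ge1-n+\binom n2=\frac{(n-1)(n-2)}2\ge0 .$$
Moreover, the value is 1 if all positions are passing. It is 0 if one position is breaking and all others are passing.

We now apply the covering argument of Yannakakis [20]. Take a linear system for $P_D$ with $N$ inequalities, and fix a solution above each $\varphi(\mathbf x)$. By Farkas' lemma, on the solution set each $\psi_{\boldsymbol\ell}$ is a nonnegative combination of the $N$ slacks and the constant 1. Hence the set of pairs with $\psi_{\boldsymbol\ell}(\mathbf x)>0$ is a union of $N+1$ rectangles.

These rectangles are clean, and they cover the support of $\mu^D$. Lemma 7 gives
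$$N+1\ge(2\theta)^{-D}\ge2^Dp^{2(g-4r)D},$$
and the theorem follows. ∎

## 5 Lower Bound for Programs

**Theorem 8.** *For every $\varepsilon>0$ there are constants $w_0$ and $C$ with the following property. For all $\tau\in\{1,2\}$, $w\ge w_0$, and $k\ge4$, there is a PCC $\Pi$, separated if $\tau=1$, of treewidth at most $w$, constraint-width at most $k$, and size at most $k\,(w\log k)^C$, such that*
$$\operatorname{xc}(P(\Pi))\ge(w^\tau k^4)^{(1-\varepsilon)w}.$$

We construct $\Pi$ so that $P(\Pi)$ projects onto $P_D$. Information travels through constraints that we call *registers*. A register transmits two counts: the number of its atoms derived early, and the number derived late. It also transmits the time at which it holds in a body and, if $\tau=2$, the time at which it is used as a head. Times are measured against one clock shared by all registers. Each register enforces only inequalities, and a zero-sum encoding turns them into equations.

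**States.** Let $r,g,p$ be as in Section 4. In this section, constants in $O$-notation may depend on $r$ and $p$. Put $\Delta=2gp$, $b=3\Delta+1$, and
$$\Xi=\Bigl\{\xi\in\mathbb Z^{g+1}:\ |\xi_\iota|\le\Delta\text{ for all }\iota,\ \ \sum_\iota\xi_\iota=0\Bigr\}.$$
Let $\bar\xi\in G$ consist of the first $g$ entries of $\xi$ modulo $p$. Every element of $\Omega$ has the form $(\bar\xi,\bar\xi',\bar\xi'')$ with $\xi,\xi',\xi''\in\Xi$ and $\xi+\xi'+\xi''=0$. To see this, take the first $g$ entries of $\xi$ and $\xi'$ from $\{0,\dots,p-1\}$.

The construction has parameters $m\ge2$, $d\ge0$, and $s\ge1$. There are two *counter fields* $\mathsf E$ (early) and $\mathsf L$ (late), each with digits $0,\dots,d-1$. There is a *time field* $\mathsf B$ (body) and, if $\tau=2$, a second time field $\mathsf H$ (head). Each time field has digits $0,\dots,2s-1$.

A *place* $(\gamma,F,j)$ consists of a *group* $\gamma\in[m]$, a field $F$, and a digit $j$ of $F$. A *state* $\sigma$ maps the places to $\Xi$. A *column* is a pair $\kappa=(\gamma,\iota)$ with $\iota\in[g+1]$. The value of $F$ in this column is
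$$F_\sigma(\kappa)=\sum_j b^j\,\sigma(\gamma,F,j)_\iota .$$
Counter values lie in $[-K,K]$, where $K=(b^d-1)/3$. Time values lie in $[-Q,Q]$, where $Q=(b^{2s}-1)/3$. Put $q=2Q+1$. In a given column, the *tick* of $\mathsf B$ is its value plus $Q$, which lies in $\{0,\dots,q-1\}$. The tick of $\mathsf H$ is its value plus $Q+q$, which lies in $\{q,\dots,2q-1\}$.

The encoding has the following property.

> $(*)$ Suppose that a signed sum of at most three states has a nonnegative $F$-value in every column. Then it vanishes at all places of $F$.

Indeed, the values add up to zero over all columns, so each of them is zero. The entries of the signed sum have absolute value at most $3\Delta<b$, so they are zero as well.

**Stations and links.** Each counter place forms a *block*. The time places of each group and field are paired, and each pair forms a block. Number the blocks from 1 to
$$D=m(2d+\tau s).$$
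There is a *station* $(i,j,j')$ for all $i\in[3]$ and $1\le j<j'\le D$. The stations with first entry $i$ are arranged in a path, called *arm* $i$. Any two consecutive stations of an arm form a *link*, in which they have signs $+1$ and $-1$. The first stations of the three arms form one further link, in which all signs are $+1$. In each link we designate one station as the *owner* and call the others *guests*.

An assignment of states to the stations is *coherent* if two conditions hold in every link. The signed sum of the states vanishes at all counter places, and the states agree at all time places.

A station on arm $i$ has a *view* in $G$ of each block. If the block is a counter place holding $\xi$, the view is $\bar\xi$. If it is a pair of time places holding $\xi,\xi'$, the view is $\bar\xi$, $\bar\xi'$, or $-\bar\xi-\bar\xi'$ for $i=1,2,3$, respectively.

In a coherent assignment all stations of an arm have the same state, and the views of the three arms form an element of $\Omega^D$. Every element of $\Omega^D$ arises in this way.

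**The program.** As a shorthand, an atom $a$ stands for $(\{a\},1,2)$ in a head and for $(\{a\},1,1)$ in a body. The upper bounds differ only to keep the two constraints distinct.

(P1) *Selection.* For each station and place there is a *selector* atom for each $\xi\in\Xi$. A rule with empty body has as its head the constraint over these selectors with both bounds 1. Thus a model selects a state for each station.

(P2) *Output.* Station $v=(i,j,j')$ has atoms $\mathit{out}(v,a,a')$ for $a,a'\in G$. For each choice of selectors at the at most four places of blocks $j$ and $j'$, there is a rule with these selectors as its body. Its head is the atom naming the resulting two views.

(P3) *Ticks.* For each station $v$, column $\kappa$, time field $F$, and tick $t$ in the range of $F$, there is an atom $\mathit{at}(v,\kappa,F,t)$. For each choice of selectors at the $2s$ relevant places, there is a rule with these selectors as its body. Its head is the atom naming the resulting tick.

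(P4) *Clock.* There are atoms $z_0,\dots,z_{2q}$, the rule $z_0\leftarrow{}$, and the rules
$$z_{t+1}\leftarrow z_t,\ \mathit{OK}_t\qquad(0\le t<2q).$$
The sets of atoms $\mathit{OK}_t$ are filled below. The rule $(\emptyset,1,1)\leftarrow(\{\neg z_{2q}\},1,1)$ forces $z_{2q}$ to be true.

We use two abbreviations, relative to a column $\kappa$. In both, $t$ and $t'$ run over the range of $F$.

- "$v$ *releases* $a$ at $F$" stands for the rules $a\leftarrow z_t,\ \mathit{at}(v,\kappa,F,t)$.
- "$v$ *awaits* $a$ at $F$" adds a new atom $\mathit{ok}(a,t)$ to each $\mathit{OK}_t$. This atom has the rule $\mathit{ok}(a,t)\leftarrow a$, and the rules $\mathit{ok}(a,t)\leftarrow\mathit{at}(v,\kappa,F,t')$ for $t'\ne t$.

(P5) *Registers.* Consider a link with $n\in\{1,2\}$ guests and a column $\kappa=(\gamma,\iota)$. Their register is a constraint $c$ with
$$l(c)=(n+1)K+n,\qquad u(c)=2(n+1)K+\tau n .$$
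Its literals are all positive and are specified in the following list. All atoms introduced here are new for each register.

- Let $v$ be a station of the link, with sign $\operatorname{sg}(v)$. For each counter place $(\gamma,F,j)$ and each $\xi\in\Xi$, the register contains $b^j(\Delta+\operatorname{sg}(v)\xi_\iota)$ *counter atoms*. Each is the head of one rule. The body is the selector of $\xi$ for $v$ at that place, together with $z_q$ if $F=\mathsf L$. We call the atom *selected* if this selector is true. If $v$ has state $\sigma$, it has exactly $K+\operatorname{sg}(v)F_\sigma(\kappa)$ selected $F$-atoms in $c$.
- For each guest $v$, the register contains an atom $e_v$, which $v$ releases at $\mathsf B$. The owner has an atom $o$ with the rule $o\leftarrow c$, and awaits $o$ at $\mathsf B$.
- If $\tau=2$, the owner releases an atom $h$ at $\mathsf H$ and has the rule $c\leftarrow h$. For each guest $v$, the register contains an atom $f_v$, which $v$ awaits at $\mathsf H$.

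For $\tau=1$ no register is a head, and the program is separated. The constraint-width is at most $6K+4\le4b^d$.

*Proof of Theorem 8.*

*Claim 1: Every answer set $M$ selects a coherent assignment, and its $\mathit{out}$ atoms name the views of this assignment.*

The $\mathit{out}$ and $\mathit{at}$ atoms occur in no heads other than those of (P2) and (P3). So they are true exactly when they describe the selected states. Since $z_{2q}\in M$, all clock atoms and all $\mathit{ok}$ atoms belong to $M$, and $\operatorname{st}(z_0)<\dots<\operatorname{st}(z_{2q})$. This has three consequences.

1. If $v$ awaits $a$ at a field whose selected tick is $t$, then $a\in M$ and $\operatorname{st}(a)<\operatorname{st}(z_{t+1})$. The reason is that only $a$ can derive $\mathit{ok}(a,t)$.
2. If $a$ is derived by a release rule for a field whose selected tick is $t$, then $\operatorname{st}(a)>\operatorname{st}(z_t)$.
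3. An atom derived by a rule $c\leftarrow h$ has stage greater than $\operatorname{st}(z_q)$, because the ticks of $\mathsf H$ are at least $q$. The same then holds for all $\mathsf L$-atoms in $M$.

Fix a link with owner $v_0$. Write $F_v(\kappa)$ for the value of $F$ in the state of $v$. Consider the register $c$ in column $\kappa$, and let $t<q$ be the owner's $\mathsf B$-tick. By (1), $o\in M$ and $\operatorname{st}(o)<\operatorname{st}(z_{t+1})\le\operatorname{st}(z_q)$. Hence $W(c,M)\le u(c)$, and at least $l(c)$ atoms of $c$ have stage below $\operatorname{st}(z_{t+1})$.

By (3), these atoms can only be selected $\mathsf E$-atoms and the $n$ atoms $e_v$. Therefore
$$\sum_v\operatorname{sg}(v)\,\mathsf E_v(\kappa)\ge0 .$$
This holds in every column. By $(*)$, the link is coherent at the places of $\mathsf E$.

Thus there are exactly $(n+1)K$ selected $\mathsf E$-atoms in $c$, and every $e_v$ is needed to reach $l(c)$. So $\operatorname{st}(e_v)<\operatorname{st}(z_{t+1})$. By (3), $e_v$ is derived by a release rule, and (2) gives $\mathsf B_v(\kappa)\le\mathsf B_{v_0}(\kappa)$. By $(*)$, each guest agrees with the owner at the places of $\mathsf B$.

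If $\tau=2$, let $t_0$ and $t_v$ be the $\mathsf H$-ticks of the owner and of a guest $v$. By (1), $f_v\in M$. Only the rule $c\leftarrow h$ can derive $f_v$, so
$$\operatorname{st}(z_{t_0})<\operatorname{st}(h)<\operatorname{st}(f_v)<\operatorname{st}(z_{t_v+1}).$$
Hence $t_0\le t_v$ in every column, and $(*)$ gives agreement at the places of $\mathsf H$.

Finally, the model $M$ contains all selected counter atoms. It also contains the $\tau n$ atoms $e_v$ and $f_v$. Thus
$$u(c)\ge W(c,M)\ge2(n+1)K+\tau n+\sum_v\operatorname{sg}(v)\,\mathsf L_v(\kappa).$$
The last sum is therefore nonpositive in every column. Applying $(*)$ to its negative proves the claim.

*Claim 2: Every coherent assignment is selected by an answer set.*

Let $M$ contain the selectors of the assignment, the $\mathit{out}$ and $\mathit{at}$ atoms describing it, and the selected counter atoms. Add all atoms of the kinds $z,\mathit{ok},e,f,o,h$. Each register $c$ has weight exactly $u(c)$, and $M$ is a model.

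The selectors, the $\mathit{out}$, $\mathit{at}$, and $\mathsf E$-atoms of $M$, and $z_0$ are derived without any condition on the clock. Suppose that $z_0,\dots,z_t$ have been derived, and consider an atom $\mathit{ok}(a,t)\in\mathit{OK}_t$. There are three cases.

- The awaiting station has a tick other than $t$. Then its true $\mathit{at}$ atom derives $\mathit{ok}(a,t)$.
- Its tick is $t$, and $a=o$. By coherence all guests have $\mathsf B$-tick $t$, so all $e_v$ are derived. Together with the selected $\mathsf E$-atoms they reach $l(c)$. Hence $o$ and $\mathit{ok}(o,t)$ are derived.
- Its tick is $t$, and $a=f_v$. By coherence the owner has $\mathsf H$-tick $t$. Hence $h$, $f_v$, and $\mathit{ok}(f_v,t)$ are derived.

So $z_{t+1}$ is derived. By induction we obtain the whole clock, and along the way all atoms of the kinds $\mathit{ok},e,f,o,h$. The selected $\mathsf L$-atoms follow from $z_q$. Thus $M$ is an answer set.

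*Claim 3: The treewidth is at most $m(g+1)+C_1q$, where $C_1$ depends only on $r$ and $p$.*

Whenever we put an atom into a bag, we add its at most two shorthand constraints. Put the clock atoms and the rules of (P4), with the two constraints of its last rule, into every bag. These are $O(q)$ vertices.

Every remaining vertex other than a register belongs to one station, namely the station for which it was introduced. Its neighbors are vertices of that station, vertices lying in every bag, and registers of the station's at most two links.

For each link, create a node whose bag contains its $m(g+1)$ registers. For each station, create a path that starts at the node of its link nearer to the center and ends at the node of its other link, if there is one. The result is a tree. Divide the path into segments $\gamma=1,\dots,m$. Throughout segment $\gamma$, the bags contain:

- the registers of the first link in groups at least $\gamma$, and those of the second link in groups at most $\gamma$, which are at most $(m+1)(g+1)$ registers;
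- the station's $\mathit{out}$ atoms and the selectors used in (P2), which are $O(1)$ atoms;
- its time selectors and its atoms of the kinds $\mathit{at},\mathit{ok},e,f,o,h$ for group $\gamma$, which are $O(q)$ atoms.

Within the segment, visit the counter places of group $\gamma$ one after another. Keep the selectors of the current place in the bag, and add its counter atoms one at a time. Now each rule of the station has all its neighbors in some bag, and so does each selection constraint, apart from its own rule. Insert each rule into a separate copy of such a bag, together with its selection constraint if it has one. Every vertex occurs in a connected set of bags, and the claim follows.

*Choice of parameters.* We may assume $\varepsilon<1$. Put $\delta=\varepsilon/6$. Choose $r$ with $4/r\le\delta$, so that also $1/(g+1)\le\delta$. Since $b=6gp+1$, we can choose $p$ with $p\ge b^{1-\delta}$. Put
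$$d=\lfloor\log_b(k/4)\rfloor,\qquad m=\Bigl\lfloor\frac{(1-\delta)w}{g+1}\Bigr\rfloor,$$
and let $s$ be the largest integer with $C_1b^{2s}\le\delta w$. For large $w$ we have $s\ge1$ and $m\ge2$. The constraint-width is at most $k$. Since $q\le b^{2s}$, the treewidth is at most $w$.

There are $O(D^2)$ stations, and $D=O(w\log(wk))$. For each station and column, the counter atoms and their rules have size $O(b^d)$. The rules of (P3) number $O(|\Xi|^{2s})=q^{O(1)}$, and the release and await rules number $O(q^2)$. Hence $\|\Pi\|\le k\,(w\log k)^C$ for a suitable $C$.

By Claims 1 and 2, the projection of $P(\Pi)$ to the $\mathit{out}$ atoms is $P_D$. We have $b^d=\Omega(k)$ and $b^{2s}=\Omega(w)$. So for large $w$, uniformly in $k$,
$$b^{2(2d+\tau s)}\ge(w^\tau k^4)^{1-\delta}\qquad\text{and}\qquad(g-4r)\,m\ge(1-\delta)^4w .$$
Theorem 5 now yields
$$\operatorname{xc}(P(\Pi))\ge\operatorname{xc}(P_D)\ge p^{\,2(2d+\tau s)(g-4r)m}\ge(w^\tau k^4)^{(1-\delta)^6w}\ge(w^\tau k^4)^{(1-\varepsilon)w}.$$
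This completes the proof. ∎

## 6 Extensions

**Compilation, costs, and probabilities.** The lower bound carries over to circuits. We do not require them to follow a tree decomposition, and a DNNF need not be deterministic or structured.

**Theorem 9.** *For the program $\Pi$ of Theorem 8, each of the following has size at least $\frac12(w^\tau k^4)^{(1-\varepsilon)w}$:*

1. *a DNNF for $\Pi$;*
2. *a $(\min,+)$-circuit for $\Pi$;*
3. *a $\{+,\times\}$-circuit with positive constants that computes $\sum_M\lambda_M\prod_{a\in M}Y_a$, where $M$ ranges over the answer sets and all $\lambda_M$ are positive.*

*Proof.* In each case we obtain an additive circuit of at most the same size, producing a set $X$ with
$$\operatorname{conv}X+\mathbb R_{\ge0}^A=P(\Pi)+\mathbb R_{\ge0}^A. \tag{†}$$

For a DNNF, first eliminate the constant false. Read $\vee$ as union, $\wedge$ as sum, a literal $a$ as $\{e_a\}$, and all other inputs as $\{0\}$. By decomposability, each produced vector comes from a consistent term implying the circuit, so it is the vector of an answer set. Conversely, each answer set satisfies such a term and therefore dominates a produced vector.

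For a $(\min,+)$-circuit, read $\min$ as union. Every nonnegative linear function then has the same minimum on $X$ as on $P(\Pi)$, which gives (†). For an arithmetic circuit, take the exponent vectors of the monomials at each gate.

Project both sides of (†) to the $\mathit{out}$ atoms. All points of $P_D$ have the same coordinate sum, namely the number of stations. The hyperplane with this sum therefore meets the projection of $\operatorname{conv}X$ exactly in $P_D$. Thus $\operatorname{xc}(P_D)\le\operatorname{xc}(\operatorname{conv}X)$, and Lemma 2 applies. ∎

**Bounds in terms of the program size.** Our programs have size almost linear in $k$. Hence the exponent of $k$ is also the exponent of $\|\Pi\|$.

**Corollary 10.** *For every $\varepsilon>0$ and every sufficiently large fixed $w$, there are infinitely many separated PCCs $\Pi$ of treewidth at most $w$ whose linear programs, DNNFs, and $(\min,+)$-circuits all have size at least $\|\Pi\|^{(4-\varepsilon)w}$.*

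*Proof.* Apply Theorems 8 and 9 with $\varepsilon/5$ and let $k\to\infty$. Then $\|\Pi\|\le k^{1+o(1)}$. ∎

**Separating heads from bodies.** Example 1 suggests giving each constraint one copy for heads and one for bodies. This may double the bag size. No other translation of moderate size does substantially better.

**Corollary 11.** *Fix $\varepsilon>0$ and $c\ge4$. For all sufficiently large $w$ there is a PCC $\Pi$ of treewidth at most $w$, constraint-width at most 4, and size $w^{O(1)}$ with the following property. Let $\Pi'$ be a separated PWC of constraint-width at most $c$ and size at most $c^w$ whose answer sets project onto those of $\Pi$. Then $\Pi'$ has treewidth greater than $(2-\varepsilon)w$.*

*Proof.* We may assume $\varepsilon<1$. Apply Theorem 8 with $\tau=2$, $k=4$, and $\varepsilon/3$. Then $\operatorname{xc}(P(\Pi'))\ge\operatorname{xc}(P(\Pi))\ge w^{(2-2\varepsilon/3)w}$. If $\Pi'$ had treewidth at most $(2-\varepsilon)w$, Theorem 3 would give the upper bound $w^{(2-\varepsilon+o(1))w}$. ∎

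## 7 Discussion

Our results are not running-time lower bounds for arbitrary algorithms. For the bare consistency question, branch nodes can often be accelerated by fast convolution, as in the work of van Rooij, Bodlaender, and Rossmanith [19]. Such methods use subtraction and lie outside the models considered here. What we exclude is a substantially smaller linear program or circuit. This covers every optimization algorithm that combines the costs only by a fixed sequence of minima and additions.

Fichte et al. [5] extended dynamic programming to the full syntax of answer-set programming. Hecher [7] showed, assuming the Exponential Time Hypothesis, that normal programs require time $2^{\Omega(w\log w)}$. That result leaves the constant in the exponent open and does not involve counters. For a graph problem with one counter per bag vertex, Lampis and Vasilakis [13] obtained a tight conditional bound in terms of pathwidth. Passing values along a chain of gadgets, each of which enforces only an inequality, is a familiar device in such reductions; see Lokshtanov, Marx, and Saurabh [15].

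On the polyhedral side, Kolman, Koutecký, and Tiwary [11] gave linear programs of linear size for MSO-definable sets on graphs of bounded treewidth. Faenza, Muñoz, and Pokutta [3] and Aboulker et al. [1] proved lower bounds that are exponential in the treewidth. In their settings a bag vertex holds one bit, and the corresponding upper bound is proportional to the size of one table. Here the optimal size exceeds the table size by a further factor of about $k^{2w}$. We know of no earlier bound of this kind for answer sets.

Kwan, Sauermann, and Zhao [12] constructed polytopes with at most $N$ vertices, dimension $N^{o(1)}$, and extension complexity $N^{1-o(1)}$. For our purpose, a large extension complexity must be reached with coordinates that each depend on only one of the three summands. This restriction is the point of Theorem 5. Our quadratic inequalities are modeled on the unique-disjointness inequalities of Fiorini et al. [6], and the induction in Lemma 7 comes from [9, 4]. The additional ingredients are the pairs of linear tests in Lemma 6 and the fact that two nonzero alarms are always seen by a common arm.

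## 8 Conclusion

We have determined the worst-case size of linear programs, DNNFs, and $(\min,+)$-circuits for programs of treewidth $w$ and constraint-width $k\ge4$. Up to a factor $1\pm o(1)$ in the exponent as $w\to\infty$, and a factor $\|\Pi\|$, it is $(wk^4)^w$ for separated programs and $(w^2k^4)^w$ in general. In these models the order, both counters, and the pairing at branch nodes in the algorithm of [18] are all necessary. Constraints shared between heads and bodies require a second position in the order.

The exact exponent of $k$ for small fixed treewidth remains open. It is also open whether semidefinite programs can be substantially smaller than linear programs for answer sets with weight constraints.
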